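# Sharp Recovery of Kernel Granger Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Granger Component Analysis (KGCA) extracts a driving and a driven component from a time series by maximizing forward and time-reversed predictive gains. Its existing recovery theorem assumes that the target pair is separated from its competitors and that a near-global optimizer is available, and it is vacuous at the ridge scale used in practice. We solve the lag-one population problem exactly: the score is quadratically separated precisely when a shifted conditional-expectation operator has a balanced leading singular pair with a gap. For Markov observations, the same pair controls all lags up to an explicit bias. We prove that empirical maximizers recover this pair at the minimax rate, without an entropy condition, and we find the smallest admissible order of the ridge penalty. A polynomial-time algorithm attains the same rate. For latent Gaussian autoregressions, we show that the structural pair can be optimal only when its two components are equally persistent.

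## 1 Introduction

Directed interactions often link latent signals that are observed only through a mixture. Granger Component Analysis (GCA) searches for such signals among linear projections [Dmochowski, 2023], and KGCA searches in a reproducing kernel Hilbert space (RKHS) [Francis, 2026]. Both maximize a non-convex score, so it is not evident which pair they target, how accurately they estimate it, or whether it can be computed.

The existing guarantee is Theorem 7 of Francis [2026]. It assumes a bounded kernel, geometric β-mixing, risks bounded below, and finite sup-norm entropy $H(h)$. For $N$ lag windows, normalized ridge penalty $\tau\le1$ and failure probability $\delta$, it bounds the error of the score by a quantity of order

$$\tau^{-2}\Big\{h+\sqrt{q\,[H(h)+\log(q/\delta)]/N}\Big\},\qquad q\asymp\log(N/\delta).\tag{1}$$

Recovery follows if one also assumes separation of the target and a small optimization error. The bound is never smaller than order $N^{-1/2}$, and it diverges at the implemented scale $\tau=\lambda/N$.

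**Contributions.** We strengthen this theorem in four ways: (i) we derive separation from a spectral condition, which at lag one is generic and is equivalent to quadratic separation; (ii) we prove a finite-sample recovery bound that is valid at $\tau=\lambda/N$ and allows empirical normalization and unbounded kernels; (iii) we attain the same rate in polynomial time; and (iv) we show that neither the rate nor the ridge scale can be improved. Under the original hypotheses alone, we also remove the entropy from (1) and replace $\tau^{-2}$ by $\tau^{-1}$.

## 2 Related work and background

Time reversal was developed as a check on Granger analysis of given signals [Haufe et al., 2013; Winkler et al., 2016]. Dmochowski [2023] used it to choose between a driver $y$ and its contaminated versions $y+sz$. Francis [2026] verified this choice along the contamination family for one Gaussian model with white components, and left uniqueness over nonlinear components open. Both papers optimize by local iterations.

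Spectral methods explain other temporal representation learners. Sprekeler et al. [2014] analyze slow features, and Klindt et al. [2026] use Hermite expansions to recover Gaussian latents up to rotation; see also Mikulasch and Zenke [2026]. We use the Hermite argument in our Gaussian example. These results do not concern the Granger score or an ordered pair.

Kernel canonical correlation analysis has consistency and minimax theory [Fukumizu et al., 2007; Fan and Lian, 2016], and Kostic et al. [2023] give spectral rates for Koopman operators. We use the effective dimension of Caponnetto and De Vito [2007], and our exponent is the familiar nonparametric one. KGCA poses two further difficulties: its score combines four nested regressions, and the full designs degenerate as the components approach each other. Our treatment of the first is modeled on the classical duality between the variance of an operator and its distance from the scalars [Björck and Thomée, 1963; Stampfli, 1970].

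## 3 Spectral Recovery of Granger Components

We observe $x_1,\dots,x_T$ from a stationary process with marginal $\pi$. The lag order is $L$, and $N=T-L$.

### 3.1 Kernel Components

Let $V$ be the centered subspace of $L_2(\pi)$, with norm $\|\cdot\|$ and unit sphere $\mathbb S$, and assume $\dim V\ge2$. Let $\mathcal H$ be a separable RKHS with kernel $k$. A function $f\in\mathcal H$ always enters through its centered version $f-\pi f$. For $B\ge1$, define

$$\mathcal G_B=\{f:\|f\|_{\mathcal H}\le B,\ \|f\|\ge1/B\},\qquad \mathcal F_B=\mathcal G_B\cap\mathbb S.$$

The class in Francis [2026] is contained in $\mathcal F_B$. Given a target $(f^\star,g^\star)\in\mathbb S^2$, the recovery error is

$$d(f,g)^2=\min_\pm\Big\|\frac f{\|f\|}\pm f^\star\Big\|^2+\min_\pm\Big\|\frac g{\|g\|}\pm g^\star\Big\|^2.$$

### 3.2 Ridge Objective with Time Reversal

Put $y_t=f(x_t)$ and $z_t=g(x_t)$. Let $\Psi_r$ be the minimum of mean squared error plus $\tau|w|^2$ when $z_t$ is regressed, with coefficients $w$, on its own $L$ lags. Let $\Psi_f$ be the minimum when the lags of $y$ are added. Define $\tilde\Psi_r,\tilde\Psi_f$ by reversing time and exchanging $y$ and $z$. The KGCA score is

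$$Q_\tau(f,g)=\log(\Psi_r/\Psi_f)+\log(\tilde\Psi_r/\tilde\Psi_f).\tag{2}$$

Its empirical version $\widehat Q_\tau$ uses second moments $\widehat{\mathbb E}$ computed from the $N$ windows. These may be averages of the population-centered components, as in the earlier theorem, or sample covariances. Sample covariances correspond to fitting intercepts and need no knowledge of $\pi$.

### 3.3 Dominant Pairs

Define the operator $(Ag)(x)=\mathbb E[g(x_t)\mid x_{t-1}=x]$ on $V$. For $g\in\mathbb S$, write $\theta_g=\langle g,Ag\rangle$ for its lag-one autocorrelation. We call $(f^\star,g^\star)\in\mathbb S^2$ *balanced* if $\sigma:=\langle f^\star,Ag^\star\rangle>0$ and, for some real $\theta,c,r$,

$$\theta_{f^\star}=\theta_{g^\star}=\theta,\quad \langle f^\star,g^\star\rangle=\theta\sigma,\quad (A-c)g^\star=rf^\star,\quad (A^*-c)f^\star=rg^\star.\tag{3}$$

Suppose $\|A\|<1$. Inner products in (3) give $c+r\theta\sigma=\theta$ and $c\theta\sigma+r=\sigma$. Equivalently,

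$$c=\frac\theta\Lambda,\qquad r=\frac{\sigma(1-\theta^2)}{1-\theta^2\sigma^2},\qquad\text{where }\ \Lambda=\frac{1-\theta^2\sigma^2}{1-\sigma^2}.\tag{4}$$

The *gap* of the pair is $\eta=r^2-\|(A-c)|_{(g^\star)^\perp}\|^2$. A balanced pair is *dominant* if $\eta>0$.

### 3.4 Optimization

Let $D=I-A^*A$ and $R_\vartheta=(1+\vartheta^2)I-\vartheta(A+A^*)$. The function

$$\Lambda(\vartheta)=\sup_{g\ne0}\frac{\langle g,R_\vartheta g\rangle}{\langle g,Dg\rangle}\tag{5}$$

is convex, and at lag one we prove that $\sup Q_0=2\log\min_\vartheta\Lambda(\vartheta)$. The search over two functions therefore reduces to a convex problem in one real variable. Algorithm 1 in Appendix A solves its regularized empirical version with logarithmically many eigenvalue computations.

### 3.5 Theoretical guarantees and their scope

This section summarizes the results. Appendix B states and proves them in full.

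**Population separation.** Our structural condition is the following.

> **(G)** $\|A\|<1$; either $L=1$ or $(x_t)$ is Markov; and $A$ has a dominant pair $(f^\star,g^\star)$.

Let $\zeta=\log\{(1-\theta^2)^2/(\Psi_r\tilde\Psi_r)\}\ge0$, evaluated at this pair with $\tau=0$. It measures how much lags beyond the first help each component predict itself. Theorem 2 gives

$$Q_0(f^\star,g^\star)-Q_0(f,g)\ge\tfrac\eta2\,d(f,g)^2-\zeta\qquad\text{for all }f,g\in\mathbb S.\tag{6}$$

We have $\zeta=0$ when $L=1$, and for every $L$ when the driver is autonomous, meaning $Af^\star=\theta f^\star$. At lag one, a dominant pair is also necessary for quadratic separation, and one exists for an open dense set of operators (Theorem 3).

**Finite-sample recovery.** Let $\varrho(j)$ and $\beta(j)$ be the maximal-correlation and absolute-regularity mixing coefficients, both set to one at $j=0$. We assume:

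> **(D)** Either (a) $k(x,x)\le\kappa^2$ and $S:=\sum_j\min\{\varrho(j),\beta(j)\}<\infty$, or (b) $\mathbb E\,k(x_t,x_t)^2\le\kappa^4$ and $S:=\sum_j\varrho(j)<\infty$.

For a Markov process with $\|A\|<1$, the mixing requirement is automatic, because $\varrho(j)=\|A^j\|$.

Let $\phi$ be the centered feature map, $\Phi_t=(\phi(x_t),\dots,\phi(x_{t-L}))$, $\Sigma=\mathbb E\,\Phi_t\otimes\Phi_t$ and $\mathcal N(\mu)=\operatorname{tr}\Sigma(\Sigma+\mu)^{-1}$. In cases (a) and (b) respectively, put

$$\mathcal V(\mu)=\sum_{j\ge0}\min\{\varrho(j)\mathcal N(\mu),\beta(j)/\mu\},\qquad \mathcal V(\mu)=S\big(\mathbb E\|(\Sigma+\mu)^{-1/2}\Phi_t\|_{\mathcal H}^4\big)^{1/2}.$$

Dominated convergence gives $\mu\mathcal V(\mu)\to0$ as $\mu\to0$. Hence, for fixed $\delta$,

$$\varepsilon_N:=\inf_{0<\mu\le1}\Big\{\mu+\frac{\mathcal V(\mu)}{N\delta}\Big\}=o(N^{-1/2}).\tag{7}$$

Our main result, Theorem 5, assumes (G), (D) and $f^\star,g^\star\in\mathcal F_B$. For large $N$ and $\lambda/N\le\tau\le1$, with probability at least $1-\delta$, every empirical maximizer with optimization error $\xi$ satisfies

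$$d(\hat f,\hat g)^2\le C(\varepsilon_N+\tau)+\frac4\eta(\xi+\zeta).\tag{8}$$

Algorithm 1 achieves $d^2\le C\varepsilon_N$, with no $\xi$ or $\zeta$ term (Theorem 7).

**Optimality.** Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\mathbb E\,\phi\otimes\phi$. Comparing $\Sigma$ with $L+1$ times its block diagonal gives $\mathcal N(\mu)\le(L+1)^2\sum_j\nu_j/(\nu_j+\mu)$. For bounded kernels and summable $\varrho$, we obtain:

- $\varepsilon_N=O(N^{-\alpha/(\alpha+1)})$ if $\nu_j\asymp j^{-\alpha}$ with $\alpha>1$;
- $\varepsilon_N=O((\log N)^\alpha/N)$ if $\log(1/\nu_j)\asymp j^{1/\alpha}$.

Both rates are minimax. Moreover, consistency can fail along any sequence of penalties with $N\tau\to0$ (Theorem 8).

## 4 Examples

### 4.1 Latent autoregressions

Let $(y_t,z_t)$ be stationary with unit variances and satisfy

$$y_t=ay_{t-1}+\epsilon_t,\qquad z_t=bz_{t-1}+\gamma y_{t-1}+\epsilon'_t,\qquad x_t=h(y_t,z_t,w_t).\tag{9}$$

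Here $|a|,|b|<1$, $\gamma>0$, and the innovations are independent nondegenerate Gaussian white noises. The nuisance $w$ is an independent stationary Markov chain whose operator satisfies $\|A_w\|<1$. The emission $h$ is any Borel injection between standard Borel spaces. Let $A_E$ be the restriction of $A$ to $E=\operatorname{span}(y,z)$, and put $\omega=\max\{\|A_E\|^2,\|A_w\|\}$.

The two latents have equal lag-one autocorrelation exactly when

$$(a-b)(1-ab)=a\gamma^2.\tag{10}$$

### 4.2 Results

The following statements are consequences of Theorem 9.

**Equal persistence.** If (10) holds and $\gamma>|b|+\omega$, then at every lag $(y,z)$ is the unique maximizer of $Q_0$ over $\mathbb S^2$, up to signs. Bound (8) then holds with $\zeta=0$. One instance is $(a,b,\gamma)=(1/5,\,5/33,\,16/33)$ with $\|A_w\|<1/3$, since $\|A_E\|^2\le a^2+b^2+\gamma^2<1/3=\gamma-b$.

**The masked example.** The realizable example of Francis [2026, Appendix E.1] has $a=b=0$ and independent masks. After standardization, $\omega=\gamma^2<\gamma$. Its true pair is therefore the global optimum for every coupling strength. The quadratic kernel satisfies (D)(b) with bounded $\mathcal V$, so exact maximizers with $\tau=\lambda/N$ have $d^2=O_P(1/N)$. This example lies outside the earlier theorem.

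**Unequal persistence.** If (10) fails, a contaminated driver outscores $y$ at every lag and every sufficiently small ridge penalty. Separation of the structural pair is thus false for almost all parameters. When the dominance condition of Theorem 9(b) holds, Algorithm 1 still recovers the plane $E$. For $a\ne b$, a $2\times2$ eigendecomposition then recovers $(y,z)$ up to an unavoidable twofold ambiguity.

## 5 Conclusion

At lag one, the KGCA objective is a singular-value problem for a shifted operator, with the shift selected by a convex scalar problem. This identifies the target of the method and gives an exact criterion for quadratic separation. It also yields minimax recovery in polynomial time. An exact description of the maximizers for $L\ge2$ remains open when $\zeta>0$ or the process is not Markov.

# Appendix

## A Full algorithm

**Algorithm 1: Spectral KGCA**

*Require:* series $x_1,\dots,x_T$, kernel $k$, regularization $\mu\in(0,1)$.

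1. For $v=(g,p)\in\mathcal H^2$, use sample covariances to define
$$\widehat R_\vartheta(v)=\widehat{\mathbb E}\{g(x_t)-\vartheta g(x_{t-1})\}^2,\qquad \widehat D(v)=\widehat{\mathbb E}\{g(x_t)-p(x_{t-1})\}^2+\mu\|v\|_{\mathcal H}^2.$$
2. Let $\widehat\Lambda(\vartheta)=\max_{v\ne0}\widehat R_\vartheta(v)/\widehat D(v)$. By ternary search, find $\hat\theta\in[-1,1]$ with $\widehat\Lambda(\hat\theta)\le\min_{[-1,1]}\widehat\Lambda+\mu$.
3. Let $\hat g$ be the first entry of a maximizing $v$ at $\hat\theta$, scaled to unit sample variance.
4. Repeat on the reversed series to obtain $\hat f$. Return $(\hat f,\hat g)$.

Directions orthogonal to all $k(x_t,\cdot)$ affect only the penalty. Each evaluation of $\widehat\Lambda$ is therefore a symmetric generalized eigenproblem of size at most $2T$. On $[-1,1]$, the function $\widehat\Lambda$ is convex with Lipschitz constant at most $4\max_tk(x_t,x_t)/\mu$. Thus $O(\log(2+\max_tk(x_t,x_t)/\mu^2))$ evaluations suffice.

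## B Proofs and Derivations

Constants $C$ may change between occurrences. They depend only on $L,B,\kappa,S$ and, where (G) is assumed, on $\|A\|,\eta,\lambda$. When $\|A\|<1$, define for $f,g\in\mathbb S$

$$F(g)=\frac{1-\theta_g^2}{1-\|Ag\|^2},\qquad \tilde F(f)=\frac{1-\theta_f^2}{1-\|A^*f\|^2}.$$

### B.1 A shift identity and population separation

**Lemma 1 (Shift identity).** *Let $\|A\|<1$, $|\theta|<1$ and $0\le\sigma<1$, and define $c,r,\Lambda$ by (4). Then*

$$\Lambda D-R_\theta=\Lambda\{r^2-(A-c)^*(A-c)\},\tag{11}$$

*and every $g\in\mathbb S$ satisfies*

$$(1-\|Ag\|^2)\{\Lambda-F(g)\}=\Lambda\{r^2-\|(A-c)g\|^2\}+(\theta_g-\theta)^2.\tag{12}$$

*Identity (12) also holds with $A^*,\tilde F$ in place of $A,F$.*

*Proof.* Expand (11), using $\Lambda c=\theta$ and $\Lambda^2r^2=(\Lambda-1)(\Lambda-\theta^2)$. For (12), substitute $\langle g,R_\theta g\rangle=1-\theta_g^2+(\theta_g-\theta)^2$. The computation for $A^*$ is identical. ∎

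**Theorem 2 (Population separation).** *Suppose $\|A\|<1$, and either $L=1$ or the process is Markov. Let $(f^\star,g^\star)$ be balanced with $\eta\ge0$. Then, for all $f,g\in\mathbb S$,*

$$Q_0(f,g)\le\log F(g)+\log\tilde F(f)\le2\log\Lambda-\tfrac\eta2d(f,g)^2.\tag{13}$$

*Moreover $Q_0(f^\star,g^\star)=2\log\Lambda-\zeta$, and $\zeta=0$ if $L=1$ or $Af^\star=\theta f^\star$.*

*Proof.* Regression on one lag gives $\Psi_r\le1-\theta_g^2$. The best predictor of $g(x_t)$ from $x_{t-1},\dots,x_{t-L}$ is $Ag(x_{t-1})$, so $\Psi_f\ge1-\|Ag\|^2$. The reversed process has operator $A^*$, and reversal preserves the Markov property. This proves the first inequality.

By (3), $A-c$ maps $(g^\star)^\perp$ into $(f^\star)^\perp$. Writing $s=\langle g,g^\star\rangle$, we get $r^2-\|(A-c)g\|^2\ge\eta(1-s^2)$. Hence (12) gives

$$\log\Lambda-\log F(g)\ge1-F(g)/\Lambda\ge\eta(1-s^2)\ge\tfrac\eta2\min_\pm\|g\pm g^\star\|^2.$$

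The restriction of $A^*-c$ to $(f^\star)^\perp$ is the adjoint of the restriction just used, so it has the same norm. The same bound therefore holds for $f$, which proves (13).

At the target, $Ag^\star$ and $A^*f^\star$ lie in $\operatorname{span}(f^\star,g^\star)$. Both full risks attain their lower bounds, and $F(g^\star)=\tilde F(f^\star)=\Lambda$ by (12). This gives the stated score.

Clearly $\zeta=0$ if $L=1$. If $Af^\star=\theta f^\star$, then $f^\star$ has autocorrelations $\theta^j$. So does $g^\star$, by induction from

$$\langle g^\star,A^jg^\star\rangle=c\langle g^\star,A^{j-1}g^\star\rangle+r\sigma\theta^j.$$

Both reduced risks then equal $1-\theta^2$. ∎

### B.2 Exact solution at lag one

A pair is *quadratically separated* if $Q_0(f^\star,g^\star)-Q_0\ge\eta'd^2$ on $\mathbb S^2$ for some $\eta'>0$.

**Theorem 3 (The lag-one problem).** *Let $L=1$ and $\|A\|<1$. The function (5) has a unique minimizer $\theta$. Write $\Lambda=\Lambda(\theta)$.*

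*(a) We have $\sup Q_0=2\log\Lambda$, and every maximizer satisfies $\theta_f=\theta_g=\theta$.*

*(b) A pair is quadratically separated if and only if it is dominant for some choice of signs.*

*(c) A dominant pair exists if and only if $\Lambda$ is a simple isolated eigenvalue of $D^{-1/2}R_\theta D^{-1/2}$.*

*(d) The operators with a dominant pair form a norm-open dense subset of $\{\|A\|<1\}$.*

*Proof.* (a) We can write

$$\Lambda(\vartheta)=\sup_{g\in\mathbb S}\Big\{F(g)+\frac{(\vartheta-\theta_g)^2}{1-\|Ag\|^2}\Big\}.$$

This function is strongly convex and at least one, and its minimizer satisfies $|\theta|\le\|A\|$.

The set $\Omega=\{(\theta_g,s):g\in\mathbb S,\ 0\le s\le\|Ag\|^2\}$ is convex. Indeed, $g\mapsto(\theta_g,\|Ag\|^2)$ maps each great circle onto a possibly degenerate ellipse, and each point of a chord lies on or vertically below that ellipse.

The continuous function $(1+\vartheta^2-2\vartheta m)/(1-s)$ is convex in $\vartheta$ on the compact interval $[-1,1]$, and quasi-concave in $(m,s)\in\Omega$. The minimax theorem of Sion [1958] lets us exchange minimum and supremum, so $\Lambda=\sup F$.

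Choose $\sigma\in[0,1)$ so that (4) gives this $\Lambda$. Since $\Lambda D-R_\theta\succeq0$, identity (11) gives $\|A-c\|\le r$. Then $\tilde F\le\Lambda$ by (12). The first inequality in (13) did not use balance, so $Q_0\le2\log\Lambda$. At a maximizer attaining this bound, (12) forces $\theta_f=\theta_g=\theta$.

To complete (a), we show that

$$\sup_fQ_0(f,g)\ge2\log F(g).\tag{14}$$

Let $A_0$ be the compression of $A$ to a plane containing $g$ and $Ag$. In an orthonormal basis diagonalizing its symmetric part, $J=\operatorname{diag}(1,-1)$ satisfies $JA_0J=A_0^*$. For unit $f\ne\pm g$ in the plane,

$$Q_0(f,g)=\log F(g)+\log\frac{1-\langle f,A_0f\rangle^2}{1-\|A_0^*f\|^2}.$$

Letting $f\to Jg$ proves (14).

(b) Sufficiency is Theorem 2. For necessity, note that $\Lambda>1$, since otherwise $Q_0\equiv0$.

Any $g$ with $F(g)=\Lambda$ has $\theta_g=\theta$ and $\|(A-c)g\|=r=\|A-c\|$, by (12). Put $f=(A-c)g/r$. Then $(A^*-c)f=rg$ and $\langle f,g\rangle=(\theta-c)/r=\theta\sigma$. It follows that $\theta_f=\theta$ and $\langle f,Ag\rangle=\sigma$. Thus $(f,g)$ is balanced with $\eta\ge0$, and it is a maximizer by Theorem 2. A quadratically separated pair must equal it up to signs.

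Suppose $\eta=0$. Choose unit $h_n\perp g$ with $\|(A-c)h_n\|\to r$, and put $g_n=g\cos s_n+h_n\sin s_n$. Then

$$\theta_{g_n}-\theta=\sin s_n\,\big\{\langle h_n,(A+A^*)g\rangle\cos s_n+(\theta_{h_n}-\theta)\sin s_n\big\}.$$

The expression in braces has a zero in $[0,\pi]$. We can therefore choose $s_n\in(0,\pi)$ so that it tends to zero. By (12), $\Lambda-F(g_n)=o(\sin^2s_n)$. Since $d(f',g_n)^2\ge\sin^2s_n$ for every $f'$, inequality (14) contradicts quadratic separation.

(c) The eigenvalue condition says that the operator (11) has a one-dimensional kernel and is coercive on its complement. In particular $r>0$, since otherwise that operator vanishes. By (12), a maximizing sequence for $F$ converges, up to signs, to a unit null vector $g$. The construction in (b) gives a dominant pair.

Conversely, a dominant pair with parameters $\theta',\Lambda'$ satisfies $\Lambda(\theta')\le\Lambda'=F(g^\star)\le\Lambda$. Hence $(\theta',\Lambda')=(\theta,\Lambda)$, and (11) gives the eigenvalue condition.

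(d) Strong convexity makes $\theta$ continuous in $A$, and a simple isolated top eigenvalue is stable under small perturbations. This proves openness.

For density, we may assume that $A$ is not scalar, so that $r>0$. Let $g_n$ be a maximizing sequence for $F$. By (12), there are $f_n\in\mathbb S$ with $\langle f_n,g_n\rangle=\theta\sigma$ and $(A-c)g_n-rf_n\to0$. As $\|A-c\|\le r$, also $(A^*-c)f_n-rg_n\to0$. With $P$ denoting orthogonal projection, the operators

$$A_n=c+r\langle g_n,\cdot\rangle f_n+(1-1/n)P_{f_n^\perp}(A-c)P_{g_n^\perp}$$

converge to $A$ and have dominant pairs $(f_n,g_n)$. ∎

### B.3 Deviations of lagged moments

Let $\psi_t=\phi(x_t)-\mathbb E[\phi(x_t)\mid x_{t-1}]$ and $\Xi_t=(\Phi_t,\psi_t)$. For $u\in\mathcal H^{L+1}$ and $v\in\mathcal H^{L+2}$, write

$$u_t=\langle u,\Phi_t\rangle_{\mathcal H},\qquad v_t=\langle v,\Xi_t\rangle_{\mathcal H},\qquad \|u\|_\mu^2=\mathbb Eu_t^2+\mu\|u\|_{\mathcal H}^2.$$

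**Lemma 4 (Uniform moment bounds).** *Assume (D), $0<\mu\le1$ and $N\delta\ge1$. Put $\Gamma_\mu^2=C\mathcal V(\mu)/(N\delta)$. With probability at least $1-\delta$, for all $u,v,v'$,*

$$|(\widehat{\mathbb E}-\mathbb E)u_tv_t|\le\Gamma_\mu\|u\|_\mu\|v\|_{\mathcal H},\tag{15}$$

$$|(\widehat{\mathbb E}-\mathbb E)v_tv'_t|\le C(N\delta)^{-1/2}\|v\|_{\mathcal H}\|v'\|_{\mathcal H}.\tag{16}$$

*In case (a), suppose $q>L$ and $N\beta(q-L)\le\delta/2$, and put $\ell=\log(2/\delta)$. Then (15) also holds, for any $\delta\in(0,1)$, with*

$$\Gamma_\mu^2=C\{\mathcal V(\mu)\ell/N+q^2\ell^2/(\mu N^2)\}.$$

*Proof.* Consider the Hilbert–Schmidt tensors $Z_t=(\Sigma+\mu)^{-1/2}\Phi_t\otimes\Xi_t$. Applying the definition of $\varrho$ to each coordinate gives, for $j\ge1$,

$$|\mathbb E\langle Z_t-\mathbb EZ_t,\,Z_{t+L+j}-\mathbb EZ_t\rangle|\le\varrho(j)\,\mathbb E\|Z_t\|^2.$$

In case (a), $\mathbb E\|Z_t\|^2\le C\mathcal N(\mu)$ and $\|Z_t\|^2\le C/\mu$. The left side is then also at most $C\beta(j)/\mu$, by total variation. In case (b), Cauchy–Schwarz gives $\mathbb E\|Z_t\|^2\le C\mathcal V(\mu)/S$.

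In both cases, a centered sum of $n$ consecutive terms has second moment at most $Cn\mathcal V(\mu)$. Markov's inequality and pairing with $(\Sigma+\mu)^{1/2}u\otimes v$ prove (15). The same argument for $\Xi_t\otimes\Xi_t$ proves (16).

Sample centering subtracts a product of sample means. The same argument bounds the mean of $(\Sigma+\mu)^{-1/2}\Phi_t$ by $\Gamma_\mu$, and that of $\Xi_t$ by $C(N\delta)^{-1/2}$. Only the constants change.

For the last claim, split the windows into blocks of length $q$. The odd blocks and the even blocks can each be coupled with independent copies, with total failure probability at most $N\beta(q-L)$ [Yu, 1994]. A centered block sum has norm at most $Cq/\sqrt\mu$, and the second moments of the block sums total at most $CN\mathcal V(\mu)$.

Now use the Hilbert-space Bernstein inequality [Pinelis, 1994]. It states that independent centered vectors bounded by $b$, with total second moment $s^2$, have a sum of norm at most $C(s\sqrt\ell+b\ell)$ with probability $1-\delta$. The weighted sample mean is treated in the same way, and the mean of $\Xi_t$ is bounded. ∎

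Below we use Lemma 4 a bounded number of times, in both time directions, and absorb the union bound into $C$.

### B.4 Finite-sample recovery

Put $e_N=\delta^{-3/4}\{N^{-1/2}\mathcal V(N^{-1/2})\}^{1/2}+(N\delta)^{-1/2}$, which tends to zero for fixed $\delta$.

**Theorem 5 (Main theorem).** *Assume (G), (D) and $f^\star,g^\star\in\mathcal F_B$. Fix $\lambda>0$. There is a constant $C$ such that, if $e_N\le1/C$, the following holds with probability at least $1-\delta$. For all $\tau\in[\lambda/N,1]$ and $f,g\in\mathcal G_B$,*

$$\widehat Q_\tau(f,g)\le\widehat Q_\tau(f^\star,g^\star)-\tfrac\eta4d(f,g)^2+\zeta+C(\varepsilon_N+\tau).\tag{17}$$

*Consequently, (8) holds for every $\xi$-maximizer over any subset of $\mathcal G_B^2$ that contains a pair of multiples of $f^\star,g^\star$. The subset may depend on the data.*

*Proof.* **Step 1: smoothness near the target.** Let $M(f,g)$ be the covariance matrix of $(y_{t-i},z_{t-i})_{0\le i\le L}$, after population standardization and alignment of signs with the target. Let $\widehat M(f,g)$ be its empirical version. Stars denote evaluation at the target.

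For $p_0,\dots,p_L\in V$, put $q_0=p_0$ and $q_{i+1}=p_{i+1}+Aq_i$. Then

$$\sum_{i=0}^Lp_i(x_{t-i})=\sum_{i<L}\{q_i(x_{t-i})-Aq_i(x_{t-i-1})\}+q_L(x_{t-L}).$$

The terms on the right are orthogonal under (G). The variance is therefore at least

$$(1-\|A\|^2)\sum_i\|q_i\|^2\ge\tfrac14(1-\|A\|^2)\sum_i\|p_i\|^2.$$

Since $|\langle f^\star,g^\star\rangle|=|\theta\sigma|\le\|A\|^2$, we obtain $M^\star\succeq\frac14(1-\|A\|^2)^2I$.

We have $|M-M^\star|\le Cd$, and $|\widehat M-M|\le Ce_N$ by (16). Hence there is a constant $d_0>0$ such that, whenever $d\le d_0$, both matrices lie in a fixed convex set $\{C^{-1}I\preceq M\preceq CI\}$.

On this set, the unpenalized score is a function $G(M)$ with bounded first and second derivatives. Regression coefficients are bounded and risks are bounded below. Standard deviations in $\mathcal G_B$ lie in $[1/B,\kappa B]$, so

$$|\widehat Q_\tau(f,g)-G(\widehat M)|\le C\tau\qquad\text{when }d(f,g)\le d_0.\tag{18}$$

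In particular, $\widehat Q_\tau(f^\star,g^\star)\ge2\log\Lambda-\zeta-C(\tau+e_N)$. Also, rescaling the target within $\mathcal G_B$ changes its score by at most $C\tau$.

**Step 2: distant pairs.** Take any $f,g\in\mathcal G_B$; their design may be singular. Let $w$ be the fitted coefficients of the full forward regression, and let $u_t$ be its fitted value. Comparison with $w=0$ gives $\widehat{\mathbb E}(z_t-u_t)^2+\tau|w|^2\le C$. Thus

$$\widehat{\mathbb E}u_t^2\le C,\qquad \|u\|_{\mathcal H}^2\le2B^2|w|^2\le CN.$$

With $\mu_0=N^{-1/2}$, inequality (16) now gives $\|u\|_{\mu_0}^2\le C\sqrt{N/\delta}$.

The innovation $\iota_t=\langle g,\psi_t\rangle_{\mathcal H}=z_t-Ag(x_{t-1})$ satisfies

$$\mathbb E\iota_tu_t=0,\qquad \mathbb E\iota_tz_t=\mathbb E\iota_t^2=\|g\|^2-\|Ag\|^2.$$

By (15), $|\widehat{\mathbb E}\iota_tu_t|\le C\Gamma_{\mu_0}(N/\delta)^{1/4}\le Ce_N$. Using (16) for the other two moments, we find

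$$\widehat\Psi_f\ge\widehat{\mathbb E}(z_t-u_t)^2\ge2\widehat{\mathbb E}\iota_t(z_t-u_t)-\widehat{\mathbb E}\iota_t^2\ge\|g\|^2-\|Ag\|^2-Ce_N.$$

Let $g^\circ=g/\|g\|$. Using its autocorrelation as the only regression coefficient gives

$$\widehat\Psi_r\le\|g\|^2(1-\theta_{g^\circ}^2)+\tau+Ce_N.$$

Since $\|g\|^2-\|Ag\|^2\ge(1-\|A\|^2)/B^2$, the forward gain is at most $\log F(g^\circ)+C(\tau+e_N)$. Repeat the argument in reversed time and apply (13):

$$\widehat Q_\tau(f,g)\le2\log\Lambda-\tfrac\eta2d^2+C(\tau+e_N).$$

Together with Step 1, this proves (17) for $d>d_0$, provided $Ce_N\le\eta d_0^2/4$.

**Step 3: nearby pairs.** Let $d\le d_0$, and choose $\mu$ attaining (7) within a factor of two. Put $U=\widehat M-M$ and $U^\star=\widehat M^\star-M^\star$.

The standardized components have RKHS norm at most $B^2$. They differ from the target by at most $d+C\sqrt\mu$ in $\|\cdot\|_\mu$. Expanding each difference of products and applying (15) gives

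$$|U^\star|\le C\Gamma_\mu,\qquad |U-U^\star|\le C\Gamma_\mu(d+\sqrt\mu).$$

Integrate $\nabla G$ along $M+sU$ and $M^\star+sU^\star$ for $0\le s\le1$. Since also $|U^\star|\le C$,

$$\begin{aligned}|G(\widehat M)-G(M)-G(\widehat M^\star)+G(M^\star)|&\le C|U-U^\star|+C|M-M^\star|\,|U^\star|\\&\le C\Gamma_\mu(d+\sqrt\mu).\end{aligned}\tag{19}$$

Combining (6), (18) and (19) yields

$$\widehat Q_\tau(f,g)-\widehat Q_\tau(f^\star,g^\star)\le\zeta-\tfrac\eta2d^2+C\tau+C\Gamma_\mu(d+\sqrt\mu).$$

The last term is at most $\eta d^2/4+C(\mu+\Gamma_\mu^2)$. This proves (17). Bound (8) follows from (17) and the last sentence of Step 1. ∎

**Normalization.** By (16), sample and population variances are uniformly close on RKHS balls. After enlarging $B$, the theorem therefore covers norm-bounded classes with unit sample variance. It also covers unit RKHS norm with a sufficiently small fixed floor on the sample variance.

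### B.5 Objective control without structural assumptions

**Proposition 6 (Arbitrary processes and lags).** *Assume (D) and $0<\tau\le1$. Suppose the four population ridge risks are at least $\rho>0$ on $\mathcal F_B^2$. With either form of $\Gamma$ from Lemma 4, let*

$$e=(1+2B^2+B^2\tau/\rho)\,\Gamma_\tau/\sqrt\tau.$$

*If $e\le1/2$, then $\sup_{\mathcal F_B^2}|\widehat Q_\tau-Q_\tau|\le8e$ with probability at least $1-\delta$.*

*Moreover, fix any target in $\mathcal F_B^2$ and $0<\mu\le1$. With probability at least $1-2\delta$, every $\xi$-maximizer over $\mathcal F_B^2$ satisfies*

$$Q_\tau(f^\star,g^\star)-Q_\tau(\hat f,\hat g)\le\xi+C_{\tau,\rho}\,\Gamma_\mu\{d(\hat f,\hat g)+\sqrt\mu\}.$$

*Proof.* Each penalized loss has the form $\mathcal L(w)=\mathbb Eu_t^2+\tau|w|^2$, where the residual satisfies $\|u\|_{\mathcal H}^2\le B^2(1+2|w|^2)$. Hence

$$\|u\|_\tau^2\le(1+2B^2+B^2\tau/\rho)\,\mathcal L(w).$$

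Since $\|u\|_{\mathcal H}\le\|u\|_\tau/\sqrt\tau$, inequality (15) gives $|\widehat{\mathcal L}(w)-\mathcal L(w)|\le e\,\mathcal L(w)$ for all $w$. Minimizing preserves this relative error, so each of the four logarithms changes by at most $2e$.

For the second claim, each ridge risk is concave and smooth in the positive semidefinite moment matrix. The matrices $M,\widehat M$ lie in a bounded convex set on which all four risks are at least $\rho/2$. The derivation of (19) thus applies to the penalized score, for every value of $d$. ∎

Under the hypotheses of the earlier theorem, $\mathcal V(\tau)\le C/\tau$. The uniform error is then $O(\tau^{-1}\{\sqrt{\ell/N}+q\ell/N\})$, which improves (1).

### B.6 The spectral algorithm

**Theorem 7 (Polynomial-time recovery).** *Under the assumptions of Theorem 5, there is a constant $C_0$ with the following property. If $e_N\le1/C_0$ and $C_0\varepsilon_N\le\mu\le1/C_0$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies*

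$$d(\hat f,\hat g)^2\le C\mu,\qquad \widehat Q_\tau(\hat f,\hat g)\ge\sup_{\mathcal G_B^2}\widehat Q_\tau-C(\mu+\tau+\zeta)\quad\text{for }\tau\in[\lambda/N,1].$$

*Proof.* Since $\mathcal V$ is nonincreasing, $\Gamma_\mu^2\le C\mu/C_0$. For $v=(g,p)$, define

$$|v|^2=\|g\|^2+\|p\|^2+\mu\|v\|_{\mathcal H}^2.$$

Put $v^\star=(g^\star,\,cg^\star+rf^\star)$, so that $\|v^\star\|_{\mathcal H}\le C$. Write each $v$ as $sv^\star+h$, where the first entry of $h$ is orthogonal to $g^\star$ in $V$.

By (11), the population form $W(v)=\Lambda\,\mathbb E\{g(x_t)-p(x_{t-1})\}^2-\langle g,R_\theta g\rangle$ equals

$$\Lambda\{r^2\|g\|^2-\|(A-c)g\|^2+\|p-Ag\|^2\}.$$

Its bilinear form therefore satisfies $W(v^\star,\cdot)=0$, and $W(h)+\mu\|h\|_{\mathcal H}^2\ge|h|^2/C$.

Let $\widehat W=\Lambda'\widehat D-\widehat R_\vartheta$ and $\Delta=|\Lambda'-\Lambda|+|\vartheta-\theta|\le1/2$. By (15),

$$|\widehat W(v,v')-W(v,v')-\Lambda'\mu\langle v,v'\rangle_{\mathcal H}|\le C\Gamma_\mu|v|\,\|v'\|_{\mathcal H}+C\Delta|v||v'|.$$

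For large $C_0$ and small $\Delta$, it follows that

$$\widehat W(h)\ge|h|^2/C,\qquad |\widehat W(h,v^\star)|\le C(\sqrt\mu+\Delta)|h|.\tag{20}$$

We next locate $\hat\theta$. The coefficients of the parabola

$$\widehat R_\vartheta(v^\star)/\widehat D(v^\star)=\Lambda_1+a_1(\vartheta-\theta_1)^2$$

are within $C\sqrt\mu$ of those of $\Lambda+(\vartheta-\theta)^2/(1-\|Ag^\star\|^2)$. Thus $a_1\ge1/2$, $|\Lambda_1-\Lambda|+|\theta_1-\theta|\le C\sqrt\mu$, and $|\theta_1|\le1$.

At $(\Lambda',\vartheta)=(\Lambda_1,\theta_1)$ we have $\widehat W(v^\star)=0$. By (20), $\widehat W(v)\ge|h|^2/C-C\mu s^2$. Also

$$\widehat D(v)\ge\tfrac12s^2\widehat D(v^\star)-\widehat D(h)\ge s^2/C-C|h|^2.$$

Hence $\widehat W+C'\mu\widehat D\succeq0$ for a suitable constant $C'$ and small $\mu$. This means $\widehat\Lambda(\theta_1)\le\Lambda_1+C'\mu$. The choice of $\hat\theta$ now gives

$$\Lambda_1+\tfrac12(\hat\theta-\theta_1)^2\le\widehat\Lambda(\hat\theta)\le\Lambda_1+(C'+1)\mu.$$

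So $\Delta\le C\sqrt\mu$ at $(\Lambda',\vartheta)=(\widehat\Lambda(\hat\theta),\hat\theta)$. The maximizing vector $sv^\star+h$ is a null vector of the corresponding $\widehat W$, so

$$0=s\widehat W(h,v^\star)+\widehat W(h).$$

By (20), $|h|\le C\sqrt\mu\,|s|$. Thus $s\ne0$, and the standardized $\hat g$ is within $C\sqrt\mu$ of $\pm g^\star$ and has RKHS norm at most $C$. Time reversal gives the same conclusions for $\hat f$.

It remains to bound the score. By (16), the output lies in $\mathcal G_C^2$. Write the target as $o$ and the standardized, sign-aligned output as $o+h'$. Smoothness near the target gives

$$Q_0(o+h')+Q_0(o-h')\ge2Q_0(o)-C\mu.$$

By (6) and scale invariance, $Q_0(o-h')\le Q_0(o)+\zeta$. Hence $Q_0(o+h')\ge Q_0(o)-\zeta-C\mu$. Transfer this to $\widehat Q_\tau$ using (18) and (19) with the enlarged radius, and compare with (17). ∎

### B.7 Lower bounds

**Theorem 8 (Optimality of the rate and the ridge scale).**

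*(a) Fix any marginal $\pi$, any kernel with $k(x,x)\le\kappa^2$, and $B^2\ge1+1/\nu_2$. Let $m\ge1$ satisfy $\nu_{m+2}>0$. There is a family of Markov chains with marginal $\pi$ that satisfy (G), (D) and $f^\star,g^\star\in\mathcal F_B$, with $\zeta=0$ and constants independent of $m,T$. For every estimator, some member of the family satisfies*

$$\mathbb P\big(d^2\ge\tfrac18\min\{m/T,\ \nu_{m+2},\ 1/4\}\big)\ge1/4.$$

*(b) Let $\tau_N>0$ and $N\tau_N\to0$. There are a bounded kernel and a Markov chain satisfying (G), (D) and $f^\star,g^\star\in\mathcal F_2$, with $\zeta=0$, for which KGCA with intercepts is inconsistent. Precisely, for some $d_0>0$ and with probability tending to one, every $1$-maximizer over $\mathcal G_2^2$ has $d>d_0$.*

*Proof.* (a) We use Assouad's method [Tsybakov, 2009]. The covariance eigenvectors give functions $\varphi_j$ that are orthonormal in $V$ and orthogonal in $\mathcal H$, with $\|\varphi_j\|_{\mathcal H}^2=1/\nu_j$. Let $a^2$ be the minimum in the statement. For $\epsilon\in\{\pm1\}^m$, put

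$$g_\epsilon=\sqrt{1-a^2}\,\varphi_2+\frac a{\sqrt m}\sum_{j=1}^m\epsilon_j\varphi_{j+2}.$$

Both $\varphi_1$ and $g_\epsilon$ belong to $\mathcal F_B$ and are bounded by $2\kappa B$. Since $\kappa B\ge1$, the number $\sigma=1/(8\kappa^2B^2)$ is at most $1/8$.

Take the transition density $1+\sigma\varphi_1(x)g_\epsilon(x')\ge1/2$ with respect to $\pi$. It preserves $\pi$, and its operator is $A=\sigma\langle g_\epsilon,\cdot\rangle\varphi_1$. So $(\varphi_1,g_\epsilon)$ is dominant, with $\theta=0$, $\eta=\sigma^2$ and $\zeta=0$.

Bound the divergence of each transition by its chi-square divergence. For neighboring sign vectors, the trajectory laws then have Kullback–Leibler divergence at most $2T\sigma^2\cdot4a^2/m\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Under the uniform prior, any estimate of $\epsilon$ therefore makes at least $3m/8$ errors on average. For some $\epsilon$, it makes at least $m/8$ errors with probability at least $1/4$.

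Given a standardized $\hat g$, choose its sign so that $\langle\hat g,\varphi_2\rangle\ge0$, and estimate $\epsilon_j$ by the sign of $\langle\hat g,\varphi_{j+2}\rangle$. Each error contributes at least $a^2/m$ to $\|\hat g-g_\epsilon\|^2$. Also $\|\hat g+g_\epsilon\|^2\ge1-a^2\ge a^2$. The claim follows.

(b) Let $(y_t,z_t)\in\{\pm1\}^2$ have transition density $1+yz'/2$ with respect to the uniform law. Let $w_t$ be i.i.d. uniform on $[0,1]$ and independent of this chain, and set $x_t=(y_t,z_t,w_t)$. As in (a), $(y,z)$ is dominant with $\zeta=0$.

Put $b_m=\sup_{N\ge m-L}\sqrt{N\tau_N}$, which decreases to zero, and define

$$k(x,x')=yy'+zz'+\sum_{m\ge1}(b_m-b_{m+1})\,\mathbf 1\{\lfloor m^3w\rfloor=\lfloor m^3w'\rfloor\}.$$

With probability at least $1-1/T$, the sampled $w_t$ are more than $T^{-3}$ apart. The Gram matrix of the last summand then dominates $b_TI$. Hence some function $u$ of $w$ satisfies $u(w_{t-1})=z_t$ for $2\le t\le T$, with $\|u\|_{\mathcal H}\le J:=\sqrt{T/b_T}$.

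Take $g=z$ and $f=z+u/J$. Both belong to $\mathcal G_2$. The coefficients $J,-J$ on their first lags, with an intercept, fit $z_t$ exactly. Therefore $\widehat\Psi_f\le2T\tau_N/b_T\to0$.

Meanwhile $\widehat\Psi_r\to1$ in probability, and the reversed gain is nonnegative. So $\sup\widehat Q_{\tau_N}\to\infty$ in probability. Step 1 of Theorem 5 used no lower bound on $\tau$, and it shows that the score stays bounded on $\{d\le d_0\}$. ∎

Taking $m\asymp T^{1/(\alpha+1)}$, or a small multiple of $(\log T)^\alpha$, matches the two rates in Section 3.5.

### B.8 Latent autoregressions and driver contamination

**Theorem 9 (Structural recovery).** *Consider model (9).*

*(a) If (10) fails, then for every $L$ and all sufficiently small $\tau\ge0$, the standardized pair $(y+sz,z)$ outscores $(y,z)$ for some arbitrarily small $s$.*

*(b) The operator $A_E$ always has a dominant pair, and this pair spans $E$. If its parameters satisfy $r>|c|+\omega$, it is dominant for $A$ and (G) holds.*

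*(c) If (10) holds, this pair is $(y,z)$, with $(c,r)=(b,\gamma)$ and $\zeta=0$ for every $L$.*

*Proof.* Put $\chi=\mathbb Ey_tz_t$ and $\sigma=\mathbb Ey_{t-1}z_t$. The model gives $\chi=a\sigma$, $\sigma=b\chi+\gamma$ and $\theta_z=b+\gamma\chi$. Thus $\sigma=\gamma/(1-ab)>0$, and (10) is equivalent to $\theta_z=a$.

(a) At $\tau=0$, the forward gain and the span of the full reversed design do not depend on $s$. We differentiate the two reversed risks at $s=0$, holding their optimal coefficients fixed.

For every $L$, the reduced residual is $y_0-ay_1$. The derivative of the reduced risk is

$$2\mathbb E(y_0-ay_1)(z_0-az_1)=2(\chi-a\sigma)=0.$$

Since $(y,z)$ is Gaussian and Markov, the full residual is

$$\tilde e=y_0-ay_1-k_0(z_1-\chi y_1),\qquad k_0=\frac{\sigma(1-a^2)}{1-\chi^2}>0.$$

The derivative of the full risk is

$$2\mathbb E\tilde ez_0=2\{\chi(1-a^2)-k_0(\theta_z-a\chi^2)\}=2k_0(a-\theta_z).$$

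The score therefore has derivative $2k_0(\theta_z-a)/\tilde\Psi_f\ne0$. The design is nonsingular, so this derivative is continuous in $\tau$.

(b) Nondegenerate innovations give $\|A_E\|<1$. The operator $A_E$ has real eigenvalues $a,b$. It is not symmetric, because $\langle y,Az\rangle=\sigma\ne a^2\sigma=\langle z,Ay\rangle$.

The proof of Theorem 3 applies with $E$ in place of $V$. If the eigenvalue in part (c) of that theorem were double, (11) would make $A_E-c$ a multiple of an orthogonal matrix. Such a matrix with real eigenvalues is symmetric, which is a contradiction. So $A_E$ has a dominant pair. Its correlation has modulus below one, so the pair spans $E$.

Injectivity of $h$ identifies $L_2(\pi)$ with the tensor product of the Gaussian and nuisance $L_2$ spaces, and the transition operator factors accordingly. The Gaussian factor preserves each Hermite degree $n$ and has norm at most $\|A_E\|^n$ there [Janson, 1997, Chapter 4]. Hence $E$ and $E^\perp$ are both invariant, and $\|A|_{E^\perp}\|\le\omega<1$. On $E^\perp$ we get $\|A-c\|\le|c|+\omega<r$, which proves dominance.

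(c) Under (10), $(A-b)z=\gamma y$ and $(A-b)y=\gamma\chi y$. Thus $A_E-b=\gamma\langle z,\cdot\rangle y$. Together with $\chi=a\sigma$ and $\theta_z=a$, this verifies (3), with gap $\gamma^2$ on $E$. Finally $Ay=ay$, so $\zeta=0$ as in Theorem 2. ∎

**From the plane to the structural pair.** Suppose $a\ne b$, the condition in (b) holds, and Theorem 7 applies. The driver is the eigenvector of $A_E$ with eigenvalue $a$. The driven component is the direction whose innovation is uncorrelated with that of $y$, that is, $\langle z,Dy\rangle=0$.

Both are smooth functions of the lag-zero and lag-one moments of the dominant pair. By Theorem 7 and (15), the sample moments of $(\hat f,\hat g)$ estimate these within $C\sqrt\mu$. Substitution therefore recovers $(y,z)$ with squared error $O(\mu)$, given the sign of $a-b$. The constant here also depends on $|a-b|$.

That sign cannot be learned. The eigenvector for $b$, together with its $D$-orthogonal partner, satisfies (9) with $a$ and $b$ exchanged. After a linear change of variables in $h$, it generates the same observations.

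## C Discussion

**What is assumed.** The necessity statement in Theorem 3 concerns the unpenalized score over all of $V$. A restricted class may be separated without a dominant pair, and Proposition 6 covers that case. All results concern one extracted pair.

**Computation.** Theorem 7 applies to Algorithm 1 with $\mu$ of order $\varepsilon_N$. We do not address a data-driven choice of $\mu$, and we make no claim about convergence of the original gradient iteration.

**Interpretation.** Every lag-one maximizer has equally persistent components, whatever the underlying dynamics. Accurate estimation of the KGCA pair therefore identifies a structural driver only under further conditions, such as those of Theorem 9.
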